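\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{\bf Remark}

\makeatletter
\def\blfootnote{\xdef\@thefnmark{}\@footnotetext}
\makeatother

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ob}{\mathcal{O}}

\title{Short-range dependent fields subordinated to the Gaussian may undergo a strong mixing transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take the Gaussian free field on $\Z^d$, $d\ge5$. Record on each edge whether its endpoints have the same sign, and let each record be wrong with probability $p$. The records form a short-range dependent field, and so does every local function of them. Is this field strong mixing, in the sense that a large cube is nearly independent of the exterior of the doubled cube? We show that there is a critical value $0<p_c<1/2$. The answer is yes above it and no below it. Mixing holds, more generally, for every sufficiently noisy even local observation of a Gaussian field with a regular spectral singularity and with covariances of order $|x|^{-a}$, $d/2<a<d$.
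\end{abstract}
\blfootnote{\textbf{2020 AMS Classification: 60G60, 60G15, 60K35}}

\section*{}
Let $\{Z_x,\ x\in\Z^d\}$ be a centered stationary Gaussian field with covariance function $\gamma$. Write $|x|$ for the maximum norm and $B_n=\{x:|x|\le n\}$. We have in mind the long-range dependent (LRD) case
\begin{equation}\label{eq:LRD}
\gamma(x)\asymp(1+|x|)^{-a},\qquad 0<a<d,
\end{equation}
where $\asymp$ means that the ratio lies between two positive constants. When $d=1$, one has $a=2-2H$, with $H$ the Hurst index. A field is called short-range dependent (SRD) if its covariances are absolutely summable.

Suppose that $X_x$ is an even, square-integrable function of finitely many values of $Z$ near $x$, possibly blurred by independent noise. Its Hermite rank is then at least $2$, and its covariances are $O(|x|^{-2a})$ by \citet{arcones}, Lemma 1. Thus $\{X_x\}$ is SRD as soon as
\begin{equation}\label{eq:SRD}
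a>d/2,
\end{equation}
which is the condition of \citet{breuer} for rank $2$.

\citet{bai} showed that an SRD process $\{P(Z_i)\}$ fails to be strong mixing when some polynomial in it is LRD. They noted that this test says nothing about $P(x)=x^2$, because functions of an even function stay even. Under (\ref{eq:SRD}), no square-integrable local function of $\{X_x\}$ brings back the long memory. Is the memory then really gone, so that $\{X_x\}$ is strong mixing?\footnote{For two $\sigma$-fields, $\alpha$ is the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over their events, and $\beta\ge\alpha$ is the total variation distance between their joint law and the product law. Here $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$. When $d=1$, $\alpha(n)$ and $\beta(n)$ refer to $\sigma(X_x,x\le0)$ and $\sigma(X_x,x\ge n)$. When $d\ge2$, they refer to $\sigma(X_x,x\in B_n)$ and $\sigma(X_x,x\notin B_{2n})$. \emph{Strong mixing} means $\alpha(n)\to0$. Some restriction on the two index sets is customary for fields, since without one the condition becomes interlaced $\rho$-mixing; see \citet{bradley}, Section 2.3.} We will show that the answer can change at a critical level of the noise.

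We assume that $Z$ is white noise plus independent localized terms.

\medskip
\noindent\textbf{Condition (D).} \emph{The field has a representation in law
\[
Z_x=\tau W_x+Y_x,\qquad Y_x=\sum_i\xi_i\,g_i(x),
\]
where $\tau>0$, the $W_x$ and $\xi_i$ are i.i.d.\ standard normal, and the $g_i$ are countably many non-random functions with finite supports of diameters $\ell_i$. The function $D(r)=\sup_x\sum_{i:\,\ell_i\ge r}g_i(x)^2$ satisfies $D(r)\le r^{-a+o(1)}$ as $r\to\infty$.}
\medskip

Proposition \ref{Pro:spectral} below derives (D) from regularity of the spectral density. It covers the Gaussian free field ($a=d-2$), as well as fractional Gaussian noise and invertible FARIMA processes with long memory. For the free field, (\ref{eq:SRD}) means $d\ge5$.

To measure what the whole field $X$ knows about distant signs, set
\[
q(z)=\E\Big[\,\E\big[\sgn(Z_0Z_z)\mid X\big]^2\Big].
\]

\begin{Thm}\label{Thm:transition}
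Let $d\ge2$, and suppose that (\ref{eq:LRD}), (\ref{eq:SRD}) and (D) hold. For each nearest-neighbor edge put
\[
X_{xy}=\eta_{xy}\,\sgn(Z_xZ_y),
\]
where the $\eta_{xy}$ are i.i.d.\ signs, independent of $Z$, with $\Prob(\eta_{xy}=-1)=p\in[0,1/2]$. Let $X_x=(X_{x,x+e_j})_{j\le d}$. There is a $p_c\in(0,1/2)$ such that the SRD field $\{X_x\}$ is strong mixing for $p>p_c$ and is not strong mixing for $p<p_c$. Moreover:
\begin{enumerate}[(a)]
\item If $p$ is small enough, then $\liminf_n\alpha(n)>0$ and $\inf_zq(z)>0$.
\item If $p$ is close enough to $1/2$, then $\beta(n)\le n^{d-2a+o(1)}$ and $q(z)=|z|^{-2a+o(1)}$.
\end{enumerate}
\end{Thm}

\begin{Rem}
The covariance of two distinct edges depends on $p$ only through the factor $(1-2p)^2$. So neither the covariances nor the Hermite ranks give any sign of the transition.
\end{Rem}

The harder half is (b), and it is a case of a general result. Fix a finite window $\Delta\subset\Z^d$. Call $X$ an \emph{even observation} if, given $Z$, the $X_x$ are independent with laws $K(Z_{x+\Delta},\cdot)$, where $K$ is a Markov kernel into a Polish space and $K(-u,\cdot)=K(u,\cdot)$. Say that it has \emph{strength at most $\varepsilon$} if $K(u,\cdot)\ge(1-\varepsilon)K_0$ for all $u$ and some probability measure $K_0$. Any even function observed with probability $\varepsilon$ is an example. A bounded even function plus a large Gaussian noise also has small strength.

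\begin{Thm}\label{Thm:weak}
Suppose that (D) holds with $a>d/2$, and fix $\Delta$. There are $\varepsilon_0>0$ and $\sigma_0<\infty$ with the following property. Let $X$ be either
\begin{enumerate}[(i)]
\item an even observation of strength at most $\varepsilon_0$, or
\item $X_x=(Z_x+\sigma W'_x)^2$, where $\sigma\ge\sigma_0$ and the $W'_x$ are i.i.d.\ standard normal, independent of $Z$.
\end{enumerate}
Then:
\begin{enumerate}[(a)]
\item $\beta(n)\le n^{d-2a+o(1)}$.
\item $q(z)\le|z|^{-2a+o(1)}$.
\item If (\ref{eq:LRD}) holds as well and $S_n=\sum_{x\in B_n}Z_x$, then the conditional law of $S_n/\sqrt{\Var\,S_n}$ given the whole field $X$ converges weakly, in probability, to $N(0,1)$.
\end{enumerate}
\end{Thm}

\begin{Rem}
Transitions of this kind have been studied in physics by replica methods. \citet{nahum} and \citet{wiese} consider noisy measurements of the energy of a critical spin system. They predict that weak measurements are irrelevant above dimension four, while strong ones make the analogue of $q$ long-ranged. In that language (\ref{eq:SRD}) is the Harris criterion, and Theorem \ref{Thm:transition} establishes both phases for the free field. A different reconstruction transition, for the planar free field observed modulo a constant, was proved by \citet{garban}.

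When the hidden signs are independent, the observation in Theorem \ref{Thm:transition} is the synchronization model of \citet{abbe}. Its noisy phase is handled by comparing each observation with one that is erased at random; see \citet{polyanskiy}, and also \citet{boix}. We borrow this idea. For independent signs it is enough that the surviving clusters be finite. Here the clusters remain linked through the long memory of $Z$, and we have to repeat the comparison at every scale.
\end{Rem}

The comparison rests on the following lemma. A faint Gaussian observation is no more informative than a clear one that is rarely made. If the sign is hidden, the Hermite rank goes up and the observation can be made much more rarely.

\begin{Lem}\label{Lem:Hermite}
Let $U$ be a bounded random variable and $V$ a random vector in $\mathbb{R}^n$ with Euclidean norm $\|V\|\le1$. Let $N$ be a standard normal vector and $\epsilon$ a fair sign, independent of each other and of $(U,V)$. Put
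\[
Q_1(s)=\Var\,\E[U\mid\sqrt s\,V+N],\qquad Q_2(s)=\Var\,\E[U\mid\sqrt s\,\epsilon V+N].
\]
Then $Q_m(s)\le(40s)^m\,Q_m(1)$ for $m=1,2$ and $0<s\le1/3$.
\end{Lem}

\begin{proof}
We may assume $\E U=0$. Replace $V$ by $V-\E V$ if $m=1$, and by $\epsilon V$ if $m=2$. In both cases the observation becomes $\sqrt s\,V+N$, with $\E V=0$, $\E\|V\|^2\le1$ and $\|V\|\le2$. For a multi-index $\mathbf j$ of total degree $|\mathbf j|$, let $c_{\mathbf j}=\E[UV^{\mathbf j}]$. Then $c_{\mathbf j}=0$ for $|\mathbf j|<m$. Set
\[
T=\sum_{\mathbf j}3^{-|\mathbf j|}c_{\mathbf j}^2/\mathbf j!<\infty .
\]
Given $V$, the density of the observation with respect to the standard normal law $\varphi$ is
\[
e_s(u)=\exp\big(\sqrt s\,\langle V,u\rangle-s\|V\|^2/2\big)=\sum_{\mathbf j}s^{|\mathbf j|/2}\,V^{\mathbf j}H_{\mathbf j}(u)/\mathbf j!,
\]
where the $H_{\mathbf j}$ are products of Hermite polynomials. Jensen's inequality gives $\E e_s(u)\ge e^{-1/2}$. Hence
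\[
Q_m(s)=\int\frac{(\E[Ue_s(u)])^2}{\E e_s(u)}\,\varphi(du)\le e^{1/2}\sum_{\mathbf j}s^{|\mathbf j|}c_{\mathbf j}^2/\mathbf j!\le e^{1/2}(3s)^mT .
\]
Now take $F=\sum_{\mathbf j}3^{-|\mathbf j|}c_{\mathbf j}H_{\mathbf j}/\mathbf j!$, so that $\E[UF(V+N)]=T$. The hypercontractive inequality (\citet{janson}, Chapter 5) states that $\|F\|_{L^4(\varphi)}^2\le\sum_j3^j\|F_j\|_{L^2(\varphi)}^2$, where $F_j$ is the part of $F$ in the $j$-th chaos. The right side equals $T$. Since $\|e_1\|_{L^2(\varphi)}=e^{\|V\|^2/2}\le e^2$, we get $\E F(V+N)^2\le e^2T$. By the Cauchy--Schwarz inequality, $T^2\le Q_m(1)\,e^2T$. Therefore $Q_m(s)\le e^{5/2}(3s)^mQ_m(1)$, and $3e^{5/2}<40$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:weak}]
We construct a decreasing sequence of random sets of sites, show that they thin out quickly, and show that at each scale they carry at least as much information as $X$ about the larger scales. We work with $X_\Lambda=(X_x)_{x\in\Lambda}$ for a finite set $\Lambda$. All bounds will be uniform in $\Lambda$. In this proof $C\ge1$ denotes constants that depend only on $d$.

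\medskip
\noindent\emph{Step 1: scales.}
Fix $a_0\in(d/2,a)$ and an integer $r_0\ge1$ with $\Delta\subset B_{r_0}$. For $a'\in[a_0,a)$ choose $A_{a'}\ge\max(1,D(0)r_0^{a'})$ such that $D(r)\le A_{a'}r^{-a'}$ for $r\ge1$. Put $v(r)=\inf_{a'}A_{a'}r^{-a'}$. Then $v\ge D$, $v(r_0)\ge D(0)$, $v(r)=r^{-a+o(1)}$, and $t^{-a}\le v(tr)/v(r)\le t^{-a_0}$ for $t\ge1$.

We will choose a large integer $L\ge28$, then a large $M$, and finally $\varepsilon_0$ and $\sigma_0$. For $k\ge0$ set
\[
L_k=L+k,\qquad r_{k+1}=L_kr_k,\qquad b_k^2=M^24^kv(r_k),\qquad\theta_k=b_{k+1}^2/b_k^2 .
\]
For large $L$,
\begin{equation}\label{eq:theta}
L_k^{-a}\le\theta_k\le4L_k^{-a_0}\le1/4 .
\end{equation}
Since $\log r_k\sim k\log k$, both $C^k$ and $L_k$ are $r_k^{o(1)}$.

The cubes $r_ky+[0,r_k)^d$, $y\in\Z^d$, are the \emph{$k$-cells}. The \emph{level} of an index $i$ is the least $k\ge1$ with $\ell_i<r_k$. Assign $i$ to a $k$-cell that meets the support of $g_i$. The sum of the terms $\xi_ig_i$ of level $k$ assigned to one cell is a \emph{packet} of level $k$. It vanishes outside its \emph{box}, which is the union of that cell and the adjacent ones. The packets are independent and symmetric.

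A packet of level $k+1$ has variance at most $v(r_k)$ at each site. Call it \emph{bad} if its absolute value exceeds $b_k/(2\cdot3^d)$ somewhere. This has probability at most
\[
\pi_k=2(3r_{k+1})^d\exp\big(-M^24^k/(8\cdot9^d)\big).
\]
The sum $\sum_{j\ge k}\pi_j$ decays faster than any power of $r_{k+1}$. Given the list of bad packets, the packets are still independent and symmetric.

Let $Y^{(k)}$ be the sum of all packets of level greater than $k$, so that $Y^{(0)}=Y$. If $x$ is not in the box of any bad packet of level greater than $k$, then
\begin{equation}\label{eq:bounded}
|Y^{(k)}_x|\le\sum_{j\ge k}b_j/2\le b_k .
\end{equation}

\medskip
\noindent\emph{Step 2: the random sets.}
We define weights $w_k(x)\ge0$. Sites of positive weight are \emph{alive}, and the alive sites are partitioned into \emph{groups}. The \emph{mass} of a set $G$ is $w_k(G)=\sum_{x\in G}w_k(x)$. Up to two sites may be \emph{tagged}; this is needed only for (b).

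To \emph{prune at level $k$} means the following. A group is \emph{eligible} if its diameter is at most $r_k$, its mass $s$ is at most $1/40$, and it meets the box of no bad packet of level greater than $k$. An eligible group is kept with probability $(40s)^m$, where $m=1$ if it contains a tagged site and $m=2$ otherwise. If it is kept, its weights are divided by $s$. If not, they are set to zero. Other groups are unchanged. The decision uses an independent uniform variable, or \emph{coin}, attached to the level $k$ and to the lexicographically first site of the group.

In case (i), mark each site of $\Lambda$ independently with probability $\varepsilon_0$. Let $w_0=b_0^2/\tau^2$ on the tagged sites and on the windows $x+\Delta$ of the marked sites $x$, and $w_0=0$ elsewhere. Two alive sites are in the same group if a chain of alive sites with steps at most $3r_0$ joins them.

In case (ii), give weight $b_0^2/\tau^2$ to the tagged sites and $b_0^2/(\tau^2+\sigma^2)$ to the other sites of $\Lambda$. Let each of them form its own group, and prune at level $0$ to obtain $w_0$.

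To pass from $w_k$ to $w_{k+1}$, form new groups using chains with steps at most $3r_{k+1}$, multiply all weights by $\theta_k$, and prune at level $k+1$. The new groups are unions of old ones. No weight ever exceeds $w_*=\max(1,b_0^2/\tau^2)$.

The construction is local. The alive sites within $4r_{k+1}$ of $x$ decide whether the new group of $x$ has diameter at most $r_{k+1}$, and they determine the group if it does. By induction, $w_k(x)$ depends only on the tags, marks and coins within $5r_k$ of $x$, and on which of the packets whose boxes come within $5r_k$ of $x$ are bad.

Let $\tilde w_k$ be the result of the construction up to level $k$ when all packets of level greater than $k$ are treated as not bad. Locality has two consequences:
\begin{itemize}
\item[(L1)] The restrictions of $\tilde w_k$ to two sets at distance greater than $13r_k$ are independent.
\item[(L2)] $w_k=\tilde w_k$ on a set, unless the box of a bad packet of level greater than $k$ comes within $5r_k$ of it.
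\end{itemize}

\medskip
\noindent\emph{Step 3: the sets thin out.}
Suppose first that no site is tagged. For a $k$-cell $R$ let
\[
m_k(R)=\tilde w_k(R)+1\{\tilde w_k(R)>0\},\qquad\mu_k=\sup_R\E\,m_k(R)^2 .
\]
Since $m_k(R)$ is either $0$ or at least $1$, we have $\Prob(m_k(R)>0)\le\E\,m_k(R)\le\mu_k$.

Fix a $(k+1)$-cell $R$. Let $\hat w$ be obtained from $\tilde w_k$ by one more step, still treating the packets of level greater than $k$ as not bad. Put $\hat m=\hat w(R)+1\{\hat w(R)>0\}$. By locality, $m_{k+1}(R)=\hat m$ outside an event of probability at most $C\pi_k$.

There are at most $CL_k^d$ $k$-cells within $5r_{k+1}$ of $R$. Let $\Sigma$ be the sum of $m_k$ over them. Let $F$ be the event that two of them, at distance greater than $13r_k$, both have $m_k>0$. By (L1),
\[
\E\Sigma^2\le CL_k^d\mu_k+CL_k^{2d}\mu_k^2,\qquad\Prob(F)\le CL_k^{2d}\mu_k^2 .
\]
At most one new group meets $R$, so $\hat m\le\theta_k\Sigma+2$ in all cases. Outside $F$, such a group has diameter at most $15r_k\le r_{k+1}$, and its mass before pruning is $s\le\theta_k\Sigma$. If $s>1/40$, then $\hat m\le41s$. If $s\le1/40$, then $\hat m\le2$, and $\hat m=0$ except with probability $(40s)^2$. Thus $\E[\hat m^2\mid\tilde w_k]\le6400\,\theta_k^2\Sigma^2$ outside $F$. Altogether, for some $C_1\ge1$ depending only on $d$,
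\begin{equation}\label{eq:recursion}
\mu_{k+1}\le C_1\theta_k^2L_k^d\,\mu_k+C_1L_k^{2d}\mu_k^2+C_1w_*^2r_{k+1}^{2d}\pi_k .
\end{equation}

Here is where $a>d/2$ is used. Put $\lambda_k=3C_1\theta_k^2L_k^d$ and $\Pi_k=\lambda_0\cdots\lambda_{k-1}$. By (\ref{eq:theta}) and $2a_0>d$, we can fix $L$ so that $L_k^{d-2a}\le\lambda_k\le1/2$ for all $k$. Then $r_k^{d-2a}\le\Pi_k\le2^{-k}$. We now make three further choices.
\begin{itemize}
\item Fix $\delta_0>0$ so that $C_1L_k^{2d}\delta_02^{-k}\le\lambda_k/3$ for all $k$.
\item Fix $M$ so that the last term of (\ref{eq:recursion}) is at most $\delta_0\Pi_{k+1}/3$ for all $k$. This is possible because $\Pi_{k+1}$ does not depend on $M$ and $w_*=O(M^2)$.
\item Fix $\varepsilon_0$ and $\sigma_0\ge7b_0$ so that $\mu_0\le\delta_0$. This is possible because $m_0\le w_*r_0^d+1$, while $\Prob(m_0>0)$ is at most $(3r_0)^d\varepsilon_0$ in case (i) and $r_0^d(40b_0^2/\sigma_0^2)^2$ in case (ii).
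\end{itemize}
Induction in (\ref{eq:recursion}) gives
\begin{equation}\label{eq:mu}
\mu_k\le\delta_0\Pi_k=\delta_0(3C_1)^k(b_k/b_0)^4(r_k/r_0)^d=r_k^{d-2a+o(1)} .
\end{equation}

Next suppose that the origin alone is tagged. Let
\[
A_k=1\{\tilde w_k(0)>0\},\qquad\nu_k=\E\big[A_k\big(1+\tilde w_k(B_{14r_k})\big)\big].
\]
Let $\Sigma'$ be the sum of $m_k$ over the $k$-cells that meet $B_{14r_{k+1}}$ and are at distance greater than $13r_k$ from $0$. It is independent of $A_k$ and is not affected by the tag. So $\E[A_k\Sigma']\le CL_k^d\mu_k\nu_k$.

Define $\hat w$ as before. If $A_k=1$ and $\Sigma'=0$, the new group of the origin lies in $B_{14r_k}$, and it survives with probability at most $40\theta_k\tilde w_k(B_{14r_k})$. Hence
\[
\Prob(\hat w(0)>0)\le40\theta_k\nu_k+\E[A_k\Sigma'].
\]
At most $C$ new groups meet $B_{14r_{k+1}}$, so
\[
\hat w(B_{14r_{k+1}})\le\theta_k\big(\tilde w_k(B_{14r_k})+\Sigma'\big)+C .
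\]
Since $\hat w(0)>0$ implies $A_k=1$, these bounds give
\[
\nu_{k+1}\le C(\theta_k+L_k^d\mu_k)\nu_k+Cw_*r_{k+1}^d\pi_k .
\]
By (\ref{eq:theta}) and (\ref{eq:mu}), $L_k^d\mu_k\le\theta_k$ for large $k$. Therefore $\nu_k/((2C)^kb_k^2)$ is bounded, and
\begin{equation}\label{eq:nu}
\Prob(\tilde w_k(0)>0)\le\nu_k\le r_k^{-a+o(1)} .
\end{equation}

\medskip
\noindent\emph{Step 4: no information is lost.}
Fix a final level $k_*$. Let the set $\mathbb T$ of tagged sites be either empty or $\{0,z\}$ with $|z|>r_{k_*}$. Attach to each $y\in\mathbb T$ an independent fair sign $\chi_y$. Let $U$ be a random sign and $\mathcal T$ a random element, both functions of the $\chi_y$, of the $\xi_i$ of level greater than $k_*$, and of additional independent randomness. For an observation $\Ob$ put
\[
I(\Ob)=\E\big[\E[U\mid\Ob,\mathcal T]^2\big].
\]
This cannot increase when $\Ob$ is replaced by a randomized function of itself.

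Let $\Ob_k$ consist of the list of bad packets, the marks, the coins up to level $k$, and, for each group $G$ of $w_k$, the vector
\begin{equation}\label{eq:obs}
\epsilon_G\Big(\sqrt{w_k(x)}\;Y_x^{(k)}/b_k\Big)_{x\in G}+N_G .
\end{equation}
The $N_G$ are independent standard normal vectors. If $G$ has no tagged site, $\epsilon_G$ is an independent fair sign. If $G$ has one tagged site $y$, then $\epsilon_G=\chi_y$. If $G$ has both, then $\epsilon_G=\chi_0$, and $\Ob_k$ includes $\chi_0\chi_z$ as well. A group of this last kind is never eligible up to level $k_*$. We claim that
\begin{equation}\label{eq:compare}
I\big(X_\Lambda,(\chi_yZ_y)_{y\in\mathbb T}\big)\le I(\Ob_0)\le I(\Ob_1)\le\dots\le I(\Ob_{k_*}).
\end{equation}
Let $k<k_*$, and consider in turn the three operations that lead from $w_k$ to $w_{k+1}$.

\emph{Regrouping.} The vector of an old group can be generated from that of the new group containing it. Restrict the vector, and multiply it by an independent fair sign, by $1$, or by $\chi_0\chi_z$, according to the tags. So $I$ does not decrease.

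\emph{Multiplying by $\theta_k$.} Write $Y^{(k)}=Y^{(k+1)}+\zeta$, where $\zeta$ is the sum of the packets of level $k+1$. The box of such a packet meets at most one new group. So, given the list of bad packets, the marks and the coins, the restrictions of $\zeta$ to the new groups $G$ are independent and symmetric. The vectors $\epsilon_G\zeta|_G$ are then conditionally independent of $U$, $\mathcal T$, $Y^{(k+1)}$, the signs and the $N_G$. They act in (\ref{eq:obs}) as added noise, and removing them does not decrease $I$. What remains is (\ref{eq:obs}) at level $k+1$ with weights $\theta_kw_k$.

\emph{Pruning.} Treat the eligible groups one at a time. Let $G$ have weights $w$ and mass $s$. Condition on $\mathcal T$ and on the current observation, except for the vector of $G$ and its coin. By (\ref{eq:bounded}),
\[
V=\Big(\sqrt{w(x)/s}\;Y^{(k+1)}_x/b_{k+1}\Big)_{x\in G}
\]
has norm at most $1$. If $G$ contains the tagged site $y$, multiply $V$ by $\chi_y$. Lemma \ref{Lem:Hermite} applies under the conditional law. The conditional value of $I$ is $(\E U)^2+Q_m(s)$ before pruning $G$. After pruning, on average over the coin, it is $(\E U)^2+(40s)^mQ_m(1)$. So again $I$ does not decrease.

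It remains to check the first inequality in (\ref{eq:compare}). In case (i), the vectors (\ref{eq:obs}) at level $0$ can be realized as $\epsilon_GZ|_G/\tau$. They determine $\chi_yZ_y$ for $y\in\mathbb T$. They also determine $Z_{x+\Delta}$ up to sign for each marked $x$. To generate $X_x$, use $K_0$ if $x$ is unmarked, and the even kernel $(K-(1-\varepsilon_0)K_0)/\varepsilon_0$ if $x$ is marked.

In case (ii), the vectors before pruning at level $0$ can be realized as $\epsilon_x(Z_x+\sigma W_x')/\sqrt{\tau^2+\sigma^2}$ at untagged sites and $\chi_yZ_y/\tau$ at tagged ones. One can generate $X_\Lambda$ from them, and the pruning is handled as above. This proves (\ref{eq:compare}).

\medskip
\noindent\emph{Step 5: proof of (b).}
Let $|z|$ be large, and let $k_*$ be the largest $k$ with $13r_k<|z|$. Then $r_{k_*}=|z|^{1-o(1)}$. Take $\mathbb T=\{0,z\}$, $U=\chi_0\chi_z$ and $\mathcal T$ constant. The variables $U$ and $\sgn(Z_0Z_z)$ differ by the observed factor $\sgn(\chi_0Z_0)\,\sgn(\chi_zZ_z)$. So the left side of (\ref{eq:compare}) is at least $\E[\E[\sgn(Z_0Z_z)\mid X_\Lambda]^2]$.

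If one of the two tagged sites is not alive at level $k_*$, its sign $\chi_y$ does not enter $\Ob_{k_*}$, and $\E[U\mid\Ob_{k_*}]=0$. By locality, (L1), (L2) and (\ref{eq:nu}),
\[
I(\Ob_{k_*})\le\Prob\big(w_{k_*}(0)>0,\ w_{k_*}(z)>0\big)\le r_{k_*}^{-2a+o(1)}+C\sum_{j\ge k_*}\pi_j=|z|^{-2a+o(1)} .
\]
Letting $\Lambda\uparrow\Z^d$ gives (b).

\medskip
\noindent\emph{Step 6: proof of (a) and (c).}
For $1\le r\le n$, let $J(r,n)$ be the set of $i$ such that $\ell_i\ge r$ and $g_i$ is supported in $B_{n+\ell_i}$. Put $\Xi=(\xi_i)_{i\in J(r,n)}$. Let $P$ be the law of $X$, and $P_\Xi$ its conditional law given $\Xi$. We claim that, as $r\to\infty$,
\begin{equation}\label{eq:hidden}
\E\|P_\Xi-P\|_{\TV}^2\le(n/r)^d\,r^{d-2a+o(1)} .
\end{equation}
By monotone convergence it suffices to prove this for $X_\Lambda$.

Let $\Xi_j$ be the part of $\Xi$ of level at least $j$, and $P_j$ the conditional law of $X_\Lambda$ given $\Xi_j$. Only levels with $r_j>r$ occur in $\Xi$. By reverse martingale convergence and the zero-one law, $P_j\to P$ weakly a.s. Total variation is lower semicontinuous, so
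\begin{equation}\label{eq:telescope}
\|P_\Xi-P\|_{\TV}\le\sum_{j:\,r_j>r}\|P_j-P_{j+1}\|_{\TV}.
\end{equation}

Fix $j$. Let $\xi^+$ and $\xi^-$ be two independent candidates for the coordinates of $\Xi$ of level $j$, and let a fair sign $U$ decide which one is used in $Z$. Take $\mathcal T=(\xi^+,\xi^-,\Xi_{j+1})$, $k_*=j-1$ and no tags. Let $P^\pm$ be the law of $X_\Lambda$ given $\mathcal T$ and $U=\pm1$. Then $\|P^+-P^-\|_{\TV}$ is the conditional mean of $|\E[U\mid X_\Lambda,\mathcal T]|$ given $\mathcal T$. Convexity and (\ref{eq:compare}) give
\[
\E\|P_j-P_{j+1}\|_{\TV}^2\le\E\|P^+-P^-\|_{\TV}^2\le I(X_\Lambda)\le I(\Ob_{j-1}).
\]

Let $\Ob^\pm$ be the versions of $\Ob_{j-1}$ built from $\xi^\pm$, with all other randomness in common. Since $|U|=1$, $I(\Ob_{j-1})$ is at most the total variation distance between the laws of $(\Ob^+,\mathcal T)$ and $(\Ob^-,\mathcal T)$, and hence at most $\Prob(\Ob^+\ne\Ob^-)$.

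The two candidates change the field only in $B_{n+r_j}$. So $\Ob^+=\Ob^-$ unless, for one of the candidates, this cube contains a site alive at level $j-1$ or meets the box of a bad packet of level $j$. The cube meets at most $C(n/r)^d$ $j$-cells. By (L2) and (\ref{eq:mu}),
\[
\Prob(\Ob^+\ne\Ob^-)\le C(n/r)^d\Big(L_{j-1}^d\mu_{j-1}+\sum_{l\ge j-1}\pi_l\Big)\le(n/r)^d\,r_j^{d-2a+o(1)} .
\]
Minkowski's inequality in (\ref{eq:telescope}) now yields (\ref{eq:hidden}).

For (a), let $n\ge4r_0$, and let $A$ and $B$ be the two index sets that define $\beta(n)$. If the support of $g_i$ meets both $A+\Delta$ and $B+\Delta$, then $i\in J(n/2,2n)$. (In case (ii), read $A$ and $B$ for these two sets.) So $X_A$ and $X_B$ are conditionally independent given the corresponding $\Xi$. Writing superscripts for marginal laws, we get
\[
\beta(n)=\big\|\E\big[(P^A_\Xi-P^A)\otimes(P^B_\Xi-P^B)\big]\big\|_{\TV}\le2\,\E\|P_\Xi-P\|_{\TV}^2\le n^{d-2a+o(1)} .
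\]

For (c), take $r=n^{1-\delta}$, with $\delta>0$ so small that the right side of (\ref{eq:hidden}) tends to $0$. Let $S_n'$ be the contribution to $S_n$ of the terms with $\ell_i\ge r$. It is a function of $\Xi$. So the total variation distance between its conditional law given $X$ and its Gaussian law tends to $0$ in mean. By the Cauchy--Schwarz inequality and a dyadic summation of (D),
\[
\Var(S_n-S_n')\le\sum_{x\in B_n}\Big(\tau^2+\sum_{i:\,\ell_i<r}(\ell_i+1)^dg_i(x)^2\Big)\le n^d\,r^{d-a+o(1)} .
\]
This is negligible compared with $\Var\,S_n\asymp n^{2d-a}$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:transition}]
The field $X$ is an even observation of strength at most $1-(2p)^d$. So Theorem \ref{Thm:weak} gives the upper bounds in (b). The lower bound on $q$ follows from Jensen's inequality:
\[
q(z)\ge\big(\E\,\sgn(Z_0Z_z)\big)^2=\Big(\frac2\pi\arcsin\frac{\gamma(z)}{\gamma(0)}\Big)^2\asymp|z|^{-2a}.
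\]

For (a) we use minimum-disagreement decoding and a Peierls bound, as in \citet{dennis}. Write $s_x=\sgn\,Z_x$. Take a two-dimensional coordinate square $R$ with $N\times N$ sites. Choose $\hat s\in\{\pm1\}^R$ uniformly among the minimizers of the number of edges of $R$ with $\hat s_x\hat s_y\ne X_{xy}$. Then $(\kappa_x)=(\hat s_xs_x)$ is a uniform minimizer of the number of edges with $\kappa_x\kappa_y\ne\eta_{xy}$. In particular it is independent of $Z$.

Suppose that $\kappa_x\ne\kappa_y$ for two sites $x,y\in R$. The edges across which $\kappa$ changes contain a minimal cut $\Gamma$ separating $x$ from $y$. Flipping $\kappa$ on one side of $\Gamma$ cannot lower the count, so $\eta=-1$ on at least half of $\Gamma$. For a given cut with $l$ edges this has probability at most $(2\sqrt p)^l$.

Both sides of a minimal cut are connected, and one of them has diameter at most $l$. This is clear if $l\ge N$. If $l<N$, some row and some column contain no edge of $\Gamma$, and the side that avoids them meets at most $l$ rows and $l$ columns. So $\Gamma$ passes within distance $l$ of $x$ or $y$. Since $\Gamma$ is dual to a self-avoiding path or circuit, there are at most $C^l$ possibilities. Hence $\Prob(\kappa_x\ne\kappa_y)\le C\sqrt p$ for small $p$, uniformly in $N$, $x$ and $y$.

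Any two sites $x,y$ of a cube $A\subset\Z^d$ are joined by at most $d$ segments, each lying in a coordinate square of $A$. Multiply the estimates of the relative sign along these segments. We obtain an estimator
\[
T_{xy}=s_xs_y\,\kappa_{xy},\qquad\Prob(\kappa_{xy}=-1)\le\delta:=C\sqrt p,
\]
which is a randomized function of $X_A$, and the signs $(\kappa_{xy})$ are independent of $Z$. It follows that $q(z)\ge(1-2\delta)^2$ for all $z$ when $p$ is small.

Now let $A$ be one of the cubes $A_1=B_n$ and $A_2=B_n+4ne_1$, let $o$ be its center, and put $S_A=\sum_{x\in A}Z_x$. Since $0\le\E s_xs_y\le\gamma(x-y)/\gamma(0)$,
\[
\E\Big(s_o\sum_{x\in A}T_{ox}-\sum_{x\in A}s_x\Big)^2\le4\delta\sum_{x,y\in A}\E s_xs_y\le4\delta\,\frac{\Var\,S_A}{\gamma(0)} .
\]
With $c_1=\sqrt{2/(\pi\gamma(0))}$, the difference $s_x-c_1Z_x$ has Hermite rank $3$. Thus
\[
\Var\Big(\sum_{x\in A}s_x-c_1S_A\Big)\le\sum_{x,y\in A}\Big(\frac{\gamma(x-y)}{\gamma(0)}\Big)^3=o(\Var\,S_A).
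\]
Put $G_i=S_{A_i}/\sqrt{\Var\,S_{A_i}}$ and $\hat G_i=\sum_{x\in A_i}T_{ox}\big/\big(c_1\sqrt{\Var\,S_{A_i}}\big)$. The cosine is even and Lipschitz, so $\|\cos\hat G_i-\cos G_i\|_2\le C\sqrt\delta+o(1)$. By (\ref{eq:LRD}), the correlation $\rho_n$ of $G_1$ and $G_2$ is bounded below by a positive constant, which does not depend on $p$. Using independent randomizations in the two cubes, we obtain
\[
4\alpha(n)\ge\Cov(\cos\hat G_1,\cos\hat G_2)\ge e^{-1}(\cosh\rho_n-1)-C\sqrt\delta-o(1).
\]
This proves (a).

Finally, one raises $p$ by multiplying the $X_{xy}$ by further i.i.d.\ signs, and this cannot increase $\alpha(n)$. So the values of $p$ for which $X$ is strong mixing form an interval with right endpoint $1/2$. Its left endpoint $p_c$ lies in $(0,1/2)$ by (a) and (b).
\end{proof}

It remains to see that Condition (D) holds for the usual models. Finite-range decompositions of Gaussian fields are well known; see \citet{brydges}. The rough version needed here has a short proof.

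\begin{Pro}\label{Pro:spectral}
Let $0<a<d$. Suppose that $Z$ has a spectral density $f$ which is infinitely differentiable on the torus away from $0$. Suppose also that, for $\lambda\in[-\pi,\pi]^d\setminus\{0\}$ and every multi-index $\mathbf j$,
\[
f(\lambda)\ge c|\lambda|^{a-d},\qquad|\partial^{\mathbf j}f(\lambda)|\le C_{\mathbf j}|\lambda|^{a-d-|\mathbf j|},
\]
where $c>0$. Then (D) holds.
\end{Pro}

\begin{proof}
Normalize $f$ so that $\gamma$ is its sequence of Fourier coefficients, and choose $t>0$ with $f\ge4t$. Take smooth even functions $\psi_k$, $k\ge0$, on the torus such that $\sum_k\psi_k^2=1$ away from $0$, $\psi_k$ is supported where $|\lambda|\asymp2^{-k}$, and $\partial^{\mathbf j}\psi_k=O(2^{k|\mathbf j|})$. Let $u_k$ be the sequence of Fourier coefficients of $\psi_k\sqrt{f-2t}$. It is real and even, and
\[
\gamma=2t\,1_{\{0\}}+\sum_ku_k*u_k,\qquad\sum_xu_k(x)^2=O(2^{-ka}).
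\]
Integration by parts gives $|u_k(x)|\le C_l(1+2^{-k}|x|)^{-l}$ for every $l$.

The norm $\|u\|_*=\sum_x(1+|x|)^d|u(x)|$ is submultiplicative under convolution. Let $R_k\ge2^k$ be the least integer for which $h_k=u_k1_{B_{R_k}}$ satisfies
\[
2\|u_k\|_*\,\|u_k-h_k\|_*\le t\,2^{-k-1}.
\]
The decay of $u_k$ implies $R_k=2^{k+o(k)}$. The error $\rho=\sum_k(u_k*u_k-h_k*h_k)$ satisfies $\|\rho\|_*\le t$.

Take as the $g_i$ all translates of the $h_k$, together with the functions
\[
\sqrt{|\rho(x-y)|}\,\big(1_{\{x\}}+\sgn\,\rho(x-y)\,1_{\{y\}}\big),
\]
one for each unordered pair of distinct sites. They reproduce $\gamma$ off the diagonal. The variance is matched by
\[
\tau^2=2t+\rho(0)-\sum_{y\ne0}|\rho(y)|\ge t .
\]
Finally, $D(r)\le\sum_{k:\,2R_k\ge r}O(2^{-ka})+tr^{-d}\le r^{-a+o(1)}$.
\end{proof}

\begin{Rem}
Return to $P(x)=x^2$ in the setting of \citet{bai}, with $1/2<H<3/4$. Let $\{Z_i\}$ be fractional Gaussian noise plus a sufficiently large white noise. By Theorem \ref{Thm:weak}, $\{Z_i^2\}$ satisfies $\beta(n)\le n^{4H-3+o(1)}$, and so does every even function of $Z_i$.

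The decay of $\gamma$ alone cannot give this. Let $\{Z_i\}$ have spectral density $|\lambda|^{1-2H}\psi(\lambda)$, where $\psi\ge0$ is smooth, even, positive at $0$ and supported in $(-1,1)$. The spectral density of $\{Z_i^2\}$ vanishes near $\pi$. So this process is deterministic, and hence not strong mixing. Yet $\{(Z_i+\sigma W_i')^2\}$ is strong mixing for large $\sigma$, because Proposition \ref{Pro:spectral} applies once some white noise is added.
\end{Rem}

\begin{Rem}
What happens when $a<d/2$ in (\ref{eq:LRD})? Then no amount of noise makes the square strong mixing. The sums of $(Z_x+\sigma W_x')^2$ over the cubes $A_1$ and $A_2$ have variances and covariance of order $n^{2d-2a}$. Once centered they lie in the second chaos, so their normalized fourth moments are bounded. This is incompatible with $\alpha(n)\to0$.

The same holds for the observation of Theorem \ref{Thm:transition} when $Z$ is the free field on $\Z^3$ and $p<1/2$. Up to a constant, $X_{x,x+e_1}$ is a positive multiple of $(Z_x+Z_{x+e_1})^2$ plus a remainder. The remainder consists of a multiple of $(Z_x-Z_{x+e_1})^2$, chaoses of order at least $4$, and uncorrelated noise. Its sums have variance $O(n^3)$, against $n^4$ for the main term.

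So for the free field there is no transition when $d=3$, and there is one when $d\ge5$. We have not settled the borderline case $a=d/2$, which includes $d=4$. Nor do we know whether the two regimes of Theorem \ref{Thm:transition} extend all the way to $p_c$.
\end{Rem}

\end{document}
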